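# A Cube-Root Law for Posterior-Mean Sampling of Topological Schrödinger Bridges

Claude

*Autonomous unpublished manuscript*

## Abstract

A topological Schrödinger bridge replaces the Brownian reference by a linear diffusion driven by a graph or Hodge Laplacian. We determine how many sampling steps this can save for signals with $n$ entries. We consider the standard posterior-mean sampler, with the best deterministic time grid, at a fixed accuracy in path relative entropy and a prescribed final resolution. For a fixed endpoint coupling with finite variance, no linear reference improves on the Brownian one by more than a factor $n^{1/3}$, up to logarithms of the dimension, variance and resolution. The exponent is sharp. On every large bounded-degree graph without isolated nodes, each fixed heat reference attains it, up to logarithms, for a bridge from a point to some Gaussian mixture. For Schrödinger couplings with a log-concave final distribution, the gain is at most logarithmic. For Gaussian bridges, its supremum in the high-accuracy limit is exactly $\sum_{i\le n}(\sqrt i-\sqrt{i-1})^2=\frac14\log n+O(1)$.

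## 1 Introduction

A Schrödinger bridge (SB) connects two distributions by the process closest in relative entropy to a reference (Léonard, 2014). For signals on graphs and simplicial complexes, Yang (2025) introduced the *topological* SB ($\mathcal T$SB), whose reference drift is a polynomial in a Laplacian. That work solves the Gaussian case and reports better samples than with Euclidean references. It proposes higher-order filters, matrix-valued noise and evolving topologies as further improvements. Wyrwal et al. (2026) carried the idea over to flow matching. Both methods use many network evaluations per sample (Thompson et al., 2026).

It is natural to hope that a good reference reduces this cost. Liu et al. (2026) learn anisotropic noise schedules and report their largest gains at small step budgets. Pang et al. (2026) give error bounds and leading-order design criteria for such schedules, and Sun et al. (2026) optimize them mode by mode for Gaussian data. For isotropic noise, the discretization error is known exactly (Reeves & Pfister, 2025), and time grids can be adapted to the target (Wainwright, 2026).

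However, these results do not say how large the gain can be once both sides use their best grids. The nearly linear step bounds for isotropic noise (Benton et al., 2024; Reeves & Pfister, 2025) limit it to about $n$. We know of no earlier sublinear limit, and of no polynomial gain proved for a fixed heat reference. We settle the exponent for the posterior-mean sampler, with error measured on the sampled path and the endpoint coupling held fixed.

(i) At fixed accuracy, **no linear reference saves more than a factor $n^{1/3}$**, up to logarithms (Theorem 3). This holds for all couplings with finite variance and covers all three extensions above.

(ii) **The plain heat reference attains this factor**, up to logarithms, on every large bounded-degree graph without isolated nodes (Theorem 4). The diffusion rate can be any positive constant, and the target is built for the given graph and rate.

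(iii) **Polynomial gains require a target that is not log-concave**, when variance and resolution are polynomial in $n$ (Theorem 5). For Gaussian bridges we find the exact best constant at high accuracy (Theorem 6).

**Notations.** We write $|x|_S^2=x^\top Sx$, use $\preceq$ for the semidefinite order, and let $\partial_\Delta$ be the derivative in a symmetric direction $\Delta$. Logarithms are natural. The symbol $\lesssim$ hides absolute constants unless stated otherwise.

## 2 Background

### 2.1 Topological Schrödinger Bridges

A *linear reference* $\mathbb Q$ is the law of

$$dY_t=(H_tY_t+\alpha_t)\,dt+G_t\,dW_t,\qquad Y_0\sim\nu_0,\quad 0\le t\le1,\tag{1}$$

on $\mathbb R^n$, with continuous deterministic coefficients and invertible $G_t$. It is *topological* if $G_t=g_tI$ and $H_t$ is a polynomial in a Laplacian $L\succeq0$. The *heat reference* has $H_t=-cL$, $\alpha_t=0$ and $G_t=gI$. A reference is *Euclidean* if $H_t$ and $G_t$ are multiples of $I$. This includes the Brownian, variance-exploding and variance-preserving processes.

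For a coupling $\pi$ of $\nu_0$ and $\nu_1$, let $X$ be obtained by drawing $(X_0,X_1)\sim\pi$ and joining the endpoints by the $\mathbb Q$-bridge. We always assume $\mathbb E|X_1|^2<\infty$. The SB has this form, with

$$\pi(dx,dy)=\hat\varphi_0(dx)\,p_{1|0}(y|x)\,\varphi_1(y)\,dy,\tag{2}$$

where $p_{1|0}$ is the Gaussian transition density of its reference (Léonard, 2014; Yang, 2025).

### 2.2 Gaussian Channels

For a signal-to-noise matrix $S\succeq0$, suppose we observe $X_0$ and $S^{1/2}X_1+Z$, where $Z$ is an independent standard Gaussian. Let $m_S$ and $C_S$ be the posterior mean and covariance of $X_1$. Put $M(S)=\mathbb EC_S$, and let $\mathcal I(S)$ be the mutual information between $X_1$ and the noisy observation, given $X_0$.

Both functions are continuous at $0$, and for $S\succ0$,

$$\partial_\Delta\mathcal I(S)=\tfrac12\operatorname{tr}(\Delta M(S)),\qquad\partial_\Delta M(S)=-\mathbb E[C_S\Delta C_S]\tag{3}$$

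(Guo et al., 2005; Payaró & Palomar, 2009). We also use

$$D(S)=\mathcal I(S)-\tfrac12\operatorname{tr}(SM(S)),\qquad V(S)=\mathbb E\operatorname{tr}[(SC_S)^2].$$

By (3),

$$\partial_\Delta D(S)=\tfrac12\mathbb E\operatorname{tr}(SC_S\Delta C_S).\tag{4}$$

Thus $\mathcal I$ and $D$ increase, and $M$ decreases, in the semidefinite order.

## 3 Step Complexity of a Reference

**Posterior-mean sampler.** Fix a deterministic grid $0=t_0<\dots<t_N<1$ and start from $\nu_0$. At time $t_j$, the sampler evaluates the denoiser $\mathbb E[X_1|X_0,X_{t_j}]$ at its own initial and current states. It then follows the $\mathbb Q$-bridge towards that point until time $t_{j+1}$. This is the ancestral scheme of diffusion and bridge models (Ho et al., 2020; Liu et al., 2023).

For a $\mathcal T$SB, the denoiser does not depend on $X_0$, and it is an explicit affine function of the state and the forward policy. Each step therefore costs one policy evaluation.

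The *path error* of a sampler $\hat X$ is

$$\mathcal E=D_{\rm KL}\big(\operatorname{Law}(X_{t_0},\dots,X_{t_N})\,\big\|\,\operatorname{Law}(\hat X_{t_0},\dots,\hat X_{t_N})\big).$$

Our example will also be compared with a wider class of methods. A *Gaussian sampler* starts from $\nu_0$ and, at each grid step, adds independent Gaussian noise of any deterministic covariance to any function of its past. Euler–Maruyama with an arbitrary policy is one such method.

Let $K_t=\operatorname{Cov}(Y_1|Y_t)$ and define

$$S_t=K_t^{-1}-K_0^{-1}.\tag{5}$$

On a grid, write $S_j=S_{t_j}$ and $\Delta_j=S_{j+1}-S_j$.

**Lemma 1** (Exact error). *Given $X_0$, the state $X_t$ is equivalent to an observation of $X_1$ with signal-to-noise matrix $S_t$. The posterior-mean sampler has $\mathcal E=\sum_jB(S_j,S_{j+1})$, and every Gaussian sampler has $\mathcal E\ge\sum_jB^\circ(S_j,S_{j+1})$, where*

$$\begin{aligned}B(S,S+\Delta)&=\tfrac12\operatorname{tr}(\Delta M(S))-\mathcal I(S+\Delta)+\mathcal I(S),\\B^\circ(S,S+\Delta)&=\tfrac12\log\det(I+\Delta M(S))-\mathcal I(S+\Delta)+\mathcal I(S).\end{aligned}$$

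**Counting steps.** A grid has *resolution* $r>0$ if $S_N\succeq rI$. An affine function of $(X_0,X_{t_N})$ then equals $X_1$ plus independent Gaussian noise of covariance at most $I/r$.

Let $N_{\mathbb Q}=N_{\mathbb Q}(\pi;r,\varepsilon)$ be the least number of steps with which the posterior-mean sampler has resolution $r$ and error at most $\varepsilon$. All Euclidean references traverse the same ray $\{sI:s\ge0\}$, so they share one value $N_{\rm Euc}$.

We compare references at the same coupling, so that both aim at the same joint law of the endpoints. If $\nu_0$ is a point mass, there is only one coupling. We are then comparing the $\mathcal T$SB with the Euclidean SB itself.

**Lemma 2** (Euclidean cost). *Let $\Lambda=\log(2+r\operatorname{tr}M(0)/\varepsilon)$. Then $N_{\rm Euc}\lesssim(1+D(rI)/\varepsilon)\Lambda$.*

The channel representation is familiar from stochastic localization (El Alaoui & Montanari, 2022). The isotropic formula for $B$, and essentially Lemma 2, are due to Reeves & Pfister (2025). Appendix A proves the forms we need.

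## 4 The Cube-Root Law

We first bound the gain over all linear references, including those designed with full knowledge of the target.

**Theorem 3** (Universal limit). *For every linear reference $\mathbb Q$, every coupling with $\mathbb E|X_1|^2<\infty$, every $r>0$ and every $\varepsilon\in(0,1]$,*

$$N_{\rm Euc}\lesssim(n/\varepsilon)^{1/3}\log^{2/3}(2n/\varepsilon)\,\Lambda\,N_{\mathbb Q}.$$

*Proof outline.* The full proof is in Appendix B. Take an accurate $N$-step grid and put $D_*=D(S_N)$.

1. Accuracy forces the normalized denoising error to have fourth moment $O(nN)$. This holds at every $S\preceq S_N$, including matrices that the reference never visits.
2. Gaussian integration by parts then gives $V(S)\lesssim(D_*nN)^{1/2}$.
3. Integrating (4) between grid points bounds $D_*$ by about $(N\sup V)^{1/2}$. Hence $D_*$ is at most about $n^{1/3}N$, and Lemma 2 applies. ∎

The closest earlier estimate to the first two steps is that of Aghapour et al. (2026), who bound the slope of the denoising error by the squared entropy of the target. Here the control comes from the existence of a fast sampler under another reference.

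For the converse, we only need a Laplacian that is bounded and far from diagonal:

$$0\preceq L\preceq bI,\qquad\sum_{i\ne j}L_{ij}^2\ge n/b.\tag{6}$$

The combinatorial and symmetric normalized Laplacians of an unweighted graph with degrees in $[1,d]$ satisfy (6) with $b=b(d)$. So do unweighted Hodge Laplacians of bounded-degree complexes that have linearly many nonzero off-diagonal entries.

**Theorem 4** (The heat reference attains the limit). *Fix $b\ge1$, $c,g>0$ and $\varepsilon\in(0,1]$. Let $n$ be sufficiently large, let $L$ satisfy (6), and let $g^{-2}\le r\le n^{10}$. There is a finite Gaussian mixture $\nu_1$ with $\mathbb E|X_1|^2\le n$ such that, for $\nu_0=\delta_0$,*

$$N_{\rm heat}\lesssim n^{1/3}\log^2n,\qquad N_{\rm Euc}\gtrsim n^{2/3}/\log^2n.$$

*The lower bound holds for every Gaussian sampler of the Euclidean SB with resolution $r$ and path error at most $1$. The constants depend only on $b,c,g,\varepsilon$.*

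*Proof outline.* The full proof is in Appendix C.

1. We use random codes with about $e^k$ words. Such a code becomes decodable within a window of relative width about $k^{-1/2}$, and sampling it takes about $\sqrt k+k^2/n$ steps. The choice $k\asymp n^{2/3}$ balances the two terms.
2. We mix about $\sqrt k$ codes that divide their energy differently between low and high frequencies. Under the heat reference, all become decodable at the same time, so one grid serves them all.
3. Under a Euclidean reference, their windows are disjoint, and the grid must resolve them separately. ∎

In this example $\Lambda=O(\log n)$, so Theorems 3 and 4 match up to logarithms.

The decoding estimate is classical random coding at finite blocklength (see Polyanskiy et al., 2010). Abrupt decoding appears in diffusion models as the collapse transition of Biroli et al. (2024). Informative noise levels and codebooks also appear in the query lower bounds of Xun & Price (2026) and Kou & Wang (2026). Our construction uses the reference to align many such transitions.

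## 5 Log-Concave and Gaussian Bridges

The target in Theorem 4 is highly multimodal. For log-concave targets, the power of $n$ disappears.

**Theorem 5** (Log-concave targets). *Suppose that the law of $X_1$ given $X_0$ is almost surely log-concave. Then, for every linear reference and all $r,\varepsilon>0$,*

$$N_{\rm Euc}\lesssim\Lambda\,N_{\mathbb Q}.$$

*The assumption holds for every coupling (2) whose final marginal has a log-concave density.*

For the Gaussian bridges solved by Yang (2025), the best constant can be computed. Put $\omega_i=\sqrt i-\sqrt{i-1}$.

**Theorem 6** (Gaussian bridges). *Let $\pi$ be jointly Gaussian with $\operatorname{Cov}(X_1|X_0)\succ0$. For every linear reference and every $r>0$,*

$$\lim_{\varepsilon\to0}\frac{N_{\rm Euc}}{N_{\mathbb Q}}\le\sum_{i=1}^n\omega_i^2=\tfrac14\log n+O(1).$$

*If $L$ has $n$ distinct eigenvalues, the supremum over topological references and Gaussian targets, with $\nu_0=\delta_0$, equals this bound.*

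*Proof outline.* Both theorems are proved in Appendix D. Log-concavity improves the second step of Theorem 3 to $V(S)\le28D(S)$. In the Gaussian case, $4\varepsilon N_{\mathbb Q}$ converges to the squared length of a curve of positive definite matrices. We compare the Euclidean ray with the geodesic. ∎

## 6 Discussion and Conclusion

**On richer references.** Higher-order convolutions, correlated noise and prescribed time-varying Laplacians all have the form (1). They may help for a particular target, but they cannot raise the exponent already attained by $-cL$.

**On the scope of the results.** Theorem 3 concerns path error and the posterior-mean sampler on deterministic grids. It does not cover terminal-marginal error, changes of coupling, nonlinear references, or other integrators for the topological model. In particular, it does not cover the predictor–corrector scheme in the experiments of Yang (2025). We count policy evaluations and do not address the cost of learning or evaluating a policy. The mixture in Theorem 4 has $\exp(\Theta(n^{2/3}))$ components, and we do not know whether the same gain is possible with an efficiently computable denoiser.

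**Conclusion.** In this model, at fixed accuracy and with polynomial variance and resolution, the largest saving from a topological reference is $n^{1/3}$ up to logarithms. The heat reference achieves it, while log-concave targets allow only a logarithmic saving.

---

**Organization.** Appendix A proves the error formulas. Appendices B and C prove the two halves of the cube-root law. Appendix D treats log-concave and Gaussian bridges.

## A The Sampling Error [Lemmas 1 and 2]

### A.1 Proof of Lemma 1

Let $\Psi_{1t}$ be the transition matrix of (1) from $t$ to $1$. Let $\Phi_t(x)=\mathbb E[Y_1|Y_t=x]$, which is an invertible affine map. The residuals

$$R_t=Y_1-\Phi_t(Y_t)=\int_t^1\Psi_{1u}G_u\,dW_u$$

are jointly Gaussian and independent of $Y_0$, with $\operatorname{Cov}(R_s,R_t)=K_{\max(s,t)}$. Since $\dot K_t\prec0$ and $K_1=0$, we have $\dot S_t\succ0$, and every resolution is reached before time $1$.

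The process $K_0^{-1}R_0-K_t^{-1}R_t$ has covariance $S_{\min(s,t)}$ and is uncorrelated with $R_0$. It is therefore independent of $(Y_0,Y_1)$. Since $X$ has the same bridges as $Y$,

$$O_t:=K_t^{-1}\Phi_t(X_t)-K_0^{-1}\Phi_0(X_0)$$

equals $S_tX_1$ plus a centered Gaussian process with this covariance, independent of $(X_0,X_1)$. This proves the first claim.

Given $X_0$, the grid states are equivalent to the normalized increments

$$o_j=\Delta_j^{-1/2}(O_{t_{j+1}}-O_{t_j})=\Delta_j^{1/2}X_1+Z_j,$$

where the $Z_j$ are independent standard Gaussians. The pair $(X_0,O_{t_j})$ is sufficient for $X_1$ given the past. In these coordinates the posterior-mean sampler draws $o_j$ from $\mathcal N(\Delta_j^{1/2}m_{S_j},I)$.

Under the true law, the conditional entropy of $o_j$ given the past is

$$\tfrac n2\log(2\pi e)+\mathcal I(S_{j+1})-\mathcal I(S_j).$$

Its mean conditional covariance is $I+\Delta_j^{1/2}M(S_j)\Delta_j^{1/2}$. Its cross-entropy against the posterior-mean step is thus $\frac n2\log(2\pi e)+\frac12\operatorname{tr}(\Delta_jM(S_j))$. Against any Gaussian step with deterministic covariance, the cross-entropy is at least $\frac n2\log(2\pi e)+\frac12\log\det(I+\Delta_jM(S_j))$. The chain rule for relative entropy finishes the proof. ∎

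For any increasing $C^1$ curve $S(u)$ from $S$ to $S'$, integration by parts in (3) gives

$$B(S,S')=\frac12\int\operatorname{tr}\Big[(S'-S(u))\Big(-\frac d{du}M(S(u))\Big)\Big]du.\tag{A.1}$$

Both matrix factors are positive semidefinite.

### A.2 Proof of Lemma 2

Let $v(s)=\mathbb E\operatorname{tr}C_{sI}^2$, so that $D(rI)=\frac12\int_0^rs\,v(s)\,ds$. Take $s_1=\min\{r,\varepsilon/\operatorname{tr}M(0)\}$. The step from $0$ to $s_1I$ costs at most $\varepsilon/2$.

Continue with $s_{j+1}=\min\{r,(1+\eta)s_j\}$, where $\eta=\min\{1,\varepsilon/(2D(rI))\}$. On each step $s_{j+1}-s\le\eta s$. By (A.1), these steps together cost at most $\eta D(rI)\le\varepsilon/2$. There are at most $2+2\eta^{-1}\log(r/s_1)$ steps in all. ∎

## B The Universal Limit [Theorem 3]

### B.1 Preliminaries for the proof

**Lemma B.1** (Slope bound). *Let $(U,Y)$ be independent of a standard Gaussian $Z$, with $\mathbb E|Y|^4<\infty$. Let $m,C$ be the posterior mean and covariance of $Y$ given $(U,\sqrt sY+Z)$, where $s>0$. Then*

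$$\mathbb E\operatorname{tr}C^2\le2s^{-1/2}\big(\mathbb E|m|^2\,\mathbb E|Y|^4\big)^{1/2}.$$

*Proof.* At fixed $(U,Y)$, the Jacobian of $m$ in $Z$ is $\sqrt sC$. Gaussian integration by parts gives

$$\mathbb E\big[|Y-m|^2\langle Y,Z\rangle\big]=-2\sqrt s\,\mathbb E[(Y-m)^\top CY]=-2\sqrt s\,\mathbb E\operatorname{tr}C^2.$$

All integrands are absolutely integrable by the fourth-moment assumption. Subtracting this from $\mathbb E[|Y|^2\langle Y,Z\rangle]=0$ yields

$$2\sqrt s\,\mathbb E\operatorname{tr}C^2=\mathbb E\big[\langle m,2Y-m\rangle\langle Y,Z\rangle\big].$$

By Hölder's inequality, the right side is at most $\|m\|_{L^2}\cdot3\|Y\|_{L^4}\cdot3^{1/4}\|Y\|_{L^4}$. Finally, $3^{5/4}<4$. ∎

**Lemma B.2** (Fourth moment). *Suppose that the posterior-mean sampler has $\mathcal E\le1$ on an $N$-step grid. Then, for every $0\prec S\preceq S_N$,*

$$\mathbb E|X_1-m_S|_S^4\lesssim nN.$$

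*Proof.* For a real random variable $\zeta$, put $[\zeta]=\|\min(\zeta_+,n)\|_{L^2}$, computed under the true law. This functional is monotone and subadditive. If $\mathbb Ee^\zeta\le1$, then $\Pr(\zeta>x)\le e^{-x}$, so $[\zeta]\le\sqrt2$.

*Information on the grid.* Let $\xi_j=o_j-\Delta_j^{1/2}m_{S_j}$. Stack the $\xi_j$ and the $Z_j$ into vectors $\xi,\bar Z\in\mathbb R^{nN}$. Let $p$ and $\hat p$ be the densities of $o=(o_j)_j$ given $X_0$ under the true law and the sampler. The information density $\imath=\log\frac{p(o|X_0,X_1)}{p(o|X_0)}$ satisfies

$$\imath=\tfrac12(|\xi|^2-nN)+\tfrac12(nN-|\bar Z|^2)+\log(\hat p/p).$$

The last term has $[\,\cdot\,]\le\sqrt2$. The middle term has $L^2$ norm at most $\sqrt{nN}$.

For the first term, let $\zeta=\min\{(|\xi|^2-nN)_+,n\}$. Under the sampler, $\xi$ is standard Gaussian. The chi-square tail bound gives $\hat\Pr(\zeta>x)\le e^{-x^2/(8nN)}$, and hence $\hat{\mathbb E}e^{\zeta^2/(16nN)}\le2$. The Donsker–Varadhan inequality now gives $\mathbb E\zeta^2\le16nN(\mathcal E+\log2)$. Therefore $[\imath]\lesssim\sqrt{nN}$.

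*Passing to $S$.* Adding independent $\mathcal N(0,S^{-1}-S_N^{-1})$ noise to $S_N^{-1}O_{t_N}$ produces an observation with matrix $S$. Let $\imath_S$ be its information density given $X_0$. Reweighting by $e^{-\imath}$ makes $X_1$ independent of the observations given $X_0$, and preserves both conditional marginals. Thus $\mathbb Ee^{\imath_S-\imath}=1$, and $[\imath_S]\le[\imath]+\sqrt2$.

*From information to distance.* Let $X'$ be a conditionally independent posterior sample at $S$, with information density $\imath_S'$. Put $J=|X_1-X'|_S^2$. For the standard Gaussian density $\phi$,

$$\int\sqrt{\phi(z-x)\phi(z-x')}\,dz=e^{-|x-x'|^2/8}.$$

By Bayes' formula, this gives

$$\mathbb E\exp\big(J/8-\imath_S/2-\imath_S'/2\big)=1.$$

Since $\imath_S'$ and $\imath_S$ have the same law, $[J/8]\le\sqrt2+2[\imath_S]\lesssim\sqrt{nN}$.

To remove the truncation, write the observation both as $S^{1/2}X_1+Z$ and as $S^{1/2}X'+Z'$. Each of $Z,Z'$ is standard Gaussian, and $J/8\le(|Z|^2+|Z'|^2)/4$. Hence $\|(J/8-n)_+\|_{L^2}\le\sqrt n$, and $\mathbb EJ^2\lesssim nN$. Jensen's inequality in $X'$ completes the proof. ∎

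### B.2 Detailed proof of Theorem 3

Take a grid with $N=N_{\mathbb Q}$, resolution $r$ and $\mathcal E\le\varepsilon$. Put $D_*=D(S_N)\ge D(rI)$.

**Step 1: Bound $V$.** Let $0\prec S\preceq S_N$. By (3) and monotonicity,

$$D(S)=\frac12\int_0^1\operatorname{tr}[S(M(uS)-M(S))]\,du\ge\frac14\operatorname{tr}[S(M(S/2)-M(S))].$$

An observation at $S$ is equivalent to two observations at $S/2$ with independent noises. Let $U$ consist of $X_0$ and the first of them. Apply Lemma B.1 with $s=1$ and $Y=(S/2)^{1/2}(X_1-m_{S/2})$.

In that lemma, $\mathbb E\operatorname{tr}C^2=V(S)/4$. The last display gives $\mathbb E|m|^2\le2D_*$, and Lemma B.2 gives $\mathbb E|Y|^4\lesssim nN$. Thus

$$V(S)\lesssim\sqrt{D_*nN}.\tag{B.1}$$

We also have $V(S)\le\mathbb E|Z|^4\le3n^2$, because $S^{1/2}C_SS^{1/2}$ is the posterior covariance of the noise $Z$.

**Step 2: Integrate between grid points.** On the segment $S=S_j+u\Delta_j$, put $v_j(u)=\mathbb E\operatorname{tr}[(\Delta_jC_S)^2]$. Equations (A.1) and (4), with Cauchy–Schwarz, give

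$$B_j:=B(S_j,S_{j+1})=\frac12\int_0^1(1-u)v_j(u)\,du,\qquad\frac{dD}{du}\le\frac12\sqrt{V(S)\,v_j(u)}.\tag{B.2}$$

Let $\delta=\varepsilon/(3n^2)$. For $u\ge1-\delta$ we have $\Delta_j\preceq2S$, so (4) gives $dD/du\le V(S)\le3n^2$. This part of each segment adds at most $\varepsilon$ to $D$. On the rest of the segment, Cauchy–Schwarz gives

$$\int_0^{1-\delta}\sqrt{v_j(u)}\,du\le\sqrt{2B_j\log(1/\delta)}.$$

Summing over $j$, and using (B.1) and $\sum_j\sqrt{B_j}\le\sqrt{N\varepsilon}$, we obtain

$$D_*\lesssim N\varepsilon+(D_*nN)^{1/4}\sqrt{N\varepsilon\log(1/\delta)}.$$

It follows that $D_*\lesssim N\varepsilon+n^{1/3}N(\varepsilon\log(1/\delta))^{2/3}$. Lemma 2 now proves the theorem. ∎

## C The Extremal Example [Theorem 4]

In this appendix, constants may depend on $b,c,g,\varepsilon$, and $n$ is large. We use a small constant $\kappa\in(0,1)$, fixed in Step 4. Constants in bounds expressed through the parameters $k,w,q$ below do not depend on $\kappa$.

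### Step 1: Construct the codes

Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $L$, and work in an orthonormal eigenbasis. Put $p=\lceil n/(4b^3)\rceil$. By (6),

$$n/b\le\|L-\lambda_pI\|_F^2\le n(\lambda_{n+1-p}-\lambda_p)^2+2(p-1)b^2.$$

So the lowest $p$ and highest $p$ eigenvalues are separated by at least $(2b)^{-1/2}$.

For the heat reference, $K_t=g^2\int_0^{1-t}e^{-2cLu}du$. At time $t=1/2$, (5) gives the matrix

$$A=a(L),\qquad a(\lambda)=\frac{c\lambda}{g^2\sinh(c\lambda)},\qquad a(0)=g^{-2}.$$

Let $\rho_-$ and $\rho_+$ be the averages of $1/a(\lambda_i)$ over the low and high bands. Since $a$ is continuous and strictly decreasing, $g^2\le\rho_-<\rho_+\lesssim1$ and $\rho_+-\rho_-\gtrsim1$.

Set

$$k=\kappa n^{2/3},\qquad w=\sqrt k\log n,\qquad q=\lfloor\kappa k/w\rfloor,$$

and note that $k^2/n=\kappa^{3/2}\sqrt k$. For each $\theta\in\{1/q,2/q,\dots,1\}$, draw $\lceil e^{k-w}\rceil$ words $y$ with independent uniform signs and

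$$y_i^2=\frac{2k}{p\,a(\lambda_i)}\times\begin{cases}1-\theta,&i\le p,\\\theta,&i>n-p,\\0,&\text{otherwise.}\end{cases}$$

Every word of code $\theta$ satisfies $y_i^2\lesssim k/n$ and

$$|y|_A^2=2k=s_\theta|y|^2,\qquad s_\theta:=\frac1{(1-\theta)\rho_-+\theta\rho_+}.\tag{C.1}$$

The numbers $s_\theta$ satisfy $1\lesssim s_\theta\le g^{-2}\le r$, and their spacings are $\gtrsim1/q$.

For now, let $X_1$ be a uniform word of a uniform code. A subscript $\theta$ on $\mathcal I,M,B,B^\circ$ will refer to code $\theta$ alone.

### Step 2: Decode them

Consider either $S=A$ with all the codes, or $S=s_\theta I$ with code $\theta$. The transmitted vector $x=S^{1/2}y$ has $|x|^2=2k$ and $x_i^2\lesssim k/n$. Accept a candidate $x'$ if $\langle x',x+Z\rangle\ge2k-w/4$.

The true word is rejected with probability at most $e^{-w^2/(64k)}=e^{-(\log n)^2/64}$. For a word with a different index, averaging over the signs and the noise gives

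$$\mathbb Ee^{\langle x',x+Z\rangle}=e^k\prod_i\cosh|x_ix_i'|\le e^{k+O(k^2/n)}.$$

Such a word is accepted with probability at most $e^{-k+w/4+O(\sqrt k)}$. There are at most $2qe^{k-w}$ candidates. Hence each of the $q+1$ decoding errors has mean at most $2e^{-(\log n)^2/64}$.

Let $F_\theta$ be the average of $\langle y,y'\rangle^2$ over ordered pairs in code $\theta$. This is the squared Frobenius norm of the second-moment matrix of that code. Its mean is at most $\sum_iy_i^4+e^{w-k}|y|^4\lesssim k^2/n$.

By Markov's inequality, we can fix the signs so that all decoding errors are at most $n^{-20}$ and $q^{-1}\sum_\theta F_\theta\lesssim k^2/n$. Fano's inequality and the bound $|y|^2\lesssim k$ then give

$$\mathcal I(A),\ \mathcal I_\theta(s_\theta I)\ge k-2w,\qquad\operatorname{tr}M(A),\ \operatorname{tr}M_\theta(s_\theta I)\le n^{-19}.\tag{C.2}$$

Call $\theta$ *good* if $F_\theta$ is at most twice the average. At least half of the indices are good. Since $M_\theta(S)$ is dominated by the second-moment matrix, good indices satisfy

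$$\|M_\theta(S)\|_F^2\lesssim\kappa^{3/2}\sqrt k\quad\text{for all }S.\tag{C.3}$$

### Step 3: Sample with the heat reference

By (C.1) and (C.2), $B(0,A)\le2w$. We refine this single step towards its right endpoint. Let

$$t_j=\tfrac12\big(1-(1-\eta)^j\big),\qquad0\le j\le N'=\lceil\eta^{-1}\log n\rceil.$$

For $t\in[t_j,t_{j+1}]$ we have $t_{j+1}-t\le\eta(\frac12-t)$. The eigenvalues of $\dot S_t=g^2K_t^{-2}e^{-2cL(1-t)}$ are bounded above and below by positive constants on $[0,\frac12]$. Therefore

$$S_{t_{j+1}}-S_t\preceq O(\eta)\,(A-S_t).$$

By (A.1), these steps together cost $O(\eta)B(0,A)=O(\eta w)$. One more step, to time $1/2$, costs $O((1-\eta)^{N'}\operatorname{tr}M(0))=O(k/n)$.

Finally, the eigenvalues of $K_t$ are all of order $1-t$. So there is $T\in(\frac12,1)$ with $rI\preceq S_T\preceq O(r)I$. By (C.2), a single step from $1/2$ to $T$ costs $O(rn^{-19})=o(1)$.

Taking $\eta$ to be a small multiple of $\varepsilon/w$ gives error at most $\varepsilon/2$ in $O(w\log n)=O(n^{1/3}\log^2n)$ steps.

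### Step 4: Bound the Euclidean samplers from below

Let $0=s_0<\dots<s_N$ be any grid of scalar signal-to-noise ratios, with $s_N\ge r$. For any target, writing $M=M(sI)$,

$$\frac d{dh}B^\circ(sI,(s+h)I)=\tfrac12\operatorname{tr}\big[M(I+hM)^{-1}-M((s+h)I)\big]\ge0.$$

Indeed, $M(I+hM)^{-1}$ is the error matrix of the best linear update of $m_{sI}$ from the additional observation. Thus $B^\circ\ge0$, and shortening a step from the right cannot increase it. We may assume $s_N=r$.

*Separating the codes.* Revealing $\theta$ shows that $M\succeq q^{-1}\sum_\theta M_\theta$ and $\mathcal I\le q^{-1}\sum_\theta\mathcal I_\theta+\log q$. The information terms telescope along the grid, and $\log\det$ is increasing and concave. Hence

$$\sum_jB^\circ(s_jI,s_{j+1}I)\ge\frac1q\sum_\theta\mathcal E_\theta-\log q,\qquad\mathcal E_\theta:=\sum_jB^\circ_\theta(s_jI,s_{j+1}I)\ge0.\tag{C.4}$$

*The window of one code.* The windows $[(1-4w/k)s_\theta,\,s_\theta]$ are disjoint if $\kappa$ is small, since $1/q\ge w/(\kappa k)$.

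Fix a good $\theta$ and put $\mu(s)=\operatorname{tr}M_\theta(sI)$. This function is decreasing and at most $2k/s_\theta$. By (3) and (C.2),

$$\int_0^{s_\theta}\big(2k/s_\theta-\mu(s)\big)\,ds\le4w.$$

So $\mu\ge k/s_\theta$ at the left end of the window. At the right end, $\mu\le n^{-19}$. Thus $\mu$ drops by $\gtrsim k$ across the window. By Lemma B.1, its slope there is at most some $v_*\lesssim k^{3/2}$ in absolute value.

Let $N_\theta$ be the number of grid points in the window. They cut it into at most $N_\theta+1$ pieces. If $\mu$ drops by $d$ on a piece with right endpoint $s^+$, the slope bound gives

$$\int(s^+-s)(-\mu'(s))\,ds\ge d^2/(2v_*),$$

where the integral is over that piece.

Let $e_\theta$ be the last grid point strictly to the left of the window. Consider the steps from $e_\theta$ to $s_\theta$, shortening the last one if necessary. By (A.1) and Cauchy–Schwarz, their $B_\theta$ values sum to $\gtrsim\sqrt k/(N_\theta+1)$.

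Since $\log(1+x)\ge x-x^2/2$, a step of length $h$ has $B^\circ_\theta\ge B_\theta-\frac14h^2\|M_\theta\|_F^2$. With (C.3), we get

$$\mathcal E_\theta\ge\frac{c_1\sqrt k}{N_\theta+1}-c_2\kappa^{3/2}\sqrt k\,(s_\theta-e_\theta)^2,\tag{C.5}$$

where $c_1,c_2>0$ do not depend on $\kappa$.

*Summing over the windows.* Fix $\kappa$ so that the windows are disjoint and $c_2\kappa^{3/2}g^{-4}\le c_1/2$. If $N_\theta=0$, the second term of (C.5) is then at most half of the first.

Among windows with $N_\theta\ge1$, the intervals $[e_\theta,s_\theta]$ cover each point at most twice. This is because $e_\theta$ is at least the last grid point of the preceding such window. Their second terms therefore sum to $O(\sqrt k)$.

We have $\sum_\theta N_\theta\le N$, at least $q/2$ good indices, and $\sqrt k/q=O(\log n)$ now that $\kappa$ is fixed. Cauchy–Schwarz and (C.4) give

$$\sum_jB^\circ(s_jI,s_{j+1}I)\ge\frac{c_1\sqrt k\,q}{8(N+q)}-O(\log n).$$

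Since $\sqrt k\,q\asymp n^{2/3}/\log n$, this exceeds $2$ whenever $N\le c_3n^{2/3}/\log^2n$, for a small constant $c_3>0$.

### Step 5: Smooth the target

Add independent $\mathcal N(0,\tau I)$ noise to $X_1$, and call the resulting law $\nu_1$. It has finite relative entropy with respect to every nondegenerate Gaussian, so both SB problems have finite value.

With $P=(I+\tau S)^{-1}$, the new information and error functions are

$$\mathcal I(SP)+\tfrac12\log\det(I+\tau S)\qquad\text{and}\qquad PM(SP)P+\tau P.$$

As $\tau\to0$, they converge to $\mathcal I$ and $M$ uniformly on bounded sets. For fixed $n$, Steps 3 and 4 involve a bounded number of steps within a bounded set. For small $\tau$, the heat error therefore stays below $\varepsilon$ and the Euclidean lower bound stays above $1$. Also $\mathbb E|X_1|^2=O(k)+\tau n\le n$. Lemma 1 completes the proof. ∎

## D Log-Concave and Gaussian Bridges [Theorems 5 and 6]

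### D.1 Proof of Theorem 5

The next lemma is a covariance-growth estimate of the kind introduced by Chen (2021). The ordering of indices in its proof follows Guan (2024).

**Lemma D.1.** *If $Y$ is log-concave and $v(s)=\mathbb E\operatorname{tr}[\operatorname{Cov}(Y|\sqrt sY+Z)^2]$, then $v(s)/s^{12}$ is nonincreasing.*

*Proof.* Realize the observations as $sY+W_s$. Let $C$ and $T$ be the posterior covariance and third central moment tensor. The stochastic localization equation (Eldan, 2013) is

$$dC=\sum_iT_{i\cdot\cdot}\,d\widetilde W_i-C^2ds,$$

where $\widetilde W$ is a Brownian motion. The posterior is $s$-strongly log-concave. By the Brascamp–Lieb inequality, it satisfies $\operatorname{Var}f\le s^{-1}\mathbb E|\nabla f|^2$.

Diagonalize $C$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_n$. Let $z$ be a centered posterior sample, and put $R_i=(T_{ijl}\mathbf 1_{j,l\ge i})_{j,l}$. Under the posterior,

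$$\|R_i\|_F^2=\mathbb E[z_i\,z^\top R_iz]\le\sqrt{\gamma_i\operatorname{Var}(z^\top R_iz)}\le2s^{-1/2}\gamma_i\|R_i\|_F.$$

By symmetry of $T$, it follows that $\|T\|_F^2\le3\sum_i\|R_i\|_F^2\le12\operatorname{tr}(C^2)/s$. Both $C$ and $T$ are bounded for $s$ away from $0$. Itô's formula therefore gives $v'\le\mathbb E\|T\|_F^2\le12v/s$. ∎

Apply the lemma to $S^{1/2}X_1$, conditionally on $X_0$. By (4),

$$D(S)=\frac12\int_0^1u\,\mathbb E\operatorname{tr}[(SC_{uS})^2]\,du\ge V(S)/28.$$

Now use the notation of (B.2). Gaussian observations preserve log-concavity of the posterior, so the lemma also gives $v_j(u)\le2^{12}v_j(u/2)$. Hence $\int_0^1v_j\lesssim B_j$. Summing (B.2) yields $D_*\lesssim\sqrt{D_*N\varepsilon}$, that is, $D_*\lesssim N\varepsilon$. Lemma 2 proves the bound.

For a coupling (2), the marginal constraint gives $\varphi_1(y)=\nu_1(y)/\int p_{1|0}(y|x')\,\hat\varphi_0(dx')$. Thus

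$$\pi(y|x)\propto\nu_1(y)\Big/\int\frac{p_{1|0}(y|x')}{p_{1|0}(y|x)}\,\hat\varphi_0(dx').$$

Each ratio in the integral is the exponential of an affine function of $y$, so the denominator is log-convex. This proves the last claim. ∎

### D.2 Proof of Theorem 6

**Step 1: Steps and length.** Let $\Sigma=\operatorname{Cov}(X_1|X_0)$, so that $C_S=(\Sigma^{-1}+S)^{-1}$. Let $T$ be the first time with $S_T\succeq rI$. By (A.1), it suffices to consider grids ending at $T$. Define

$$\ell_{\mathbb Q}=\int_0^T\sqrt{\operatorname{tr}[(\dot S_tC_{S_t})^2]}\,dt.$$

The integrand is continuous and positive. By (A.1), a short step of length $\ell$ costs $(\frac14+o(1))\ell^2$, uniformly on $[0,T]$. A step whose length is bounded below has cost bounded below. Cauchy–Schwarz, with equality for equal lengths, gives $\varepsilon N_{\mathbb Q}\to\ell_{\mathbb Q}^2/4$.

**Step 2: Compare the lengths.** Let $\sigma_1\ge\dots\ge\sigma_n$ be the eigenvalues of $\Sigma$, and put $z_i=\log(1+r\sigma_i)$.

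In the metric $\|P^{-1/2}\,dP\,P^{-1/2}\|_F$, the distance between positive definite matrices $P_0,P_1$ is $\|\log(P_0^{-1/2}P_1P_0^{-1/2})\|_F$ (Bhatia, 2007, Chapter 6). Applying this to the curve $\Sigma^{-1}+S_t$, and using monotonicity of eigenvalues, gives

$$\ell_{\mathbb Q}\ge\|\log(I+\Sigma^{1/2}S_T\Sigma^{1/2})\|_F\ge|z|.$$

For $x_1\ge\dots\ge x_n\ge x_{n+1}=0$, the triangle inequality gives $|x|\le\sum_i(x_i-x_{i+1})\sqrt i=\langle\omega,x\rangle$. Take $x_i=\sigma_i/(1+s\sigma_i)$ and integrate over $s\in[0,r]$. This gives $\ell_{\rm Euc}\le\langle\omega,z\rangle\le|\omega||z|$, which proves the bound.

**Step 3: Sharpness.** Take $\nu_0=\delta_0$ and $\nu_1=\mathcal N(0,\Sigma)$, with $\Sigma$ diagonal in the eigenbasis of $L$ and $z=R\omega$. The path

$$S_t=\Sigma^{-1}\big((I+r\Sigma)^{2t}-I\big),\qquad0\le t\le\tfrac12,$$

ends at $rI$ and has length $R|\omega|$.

We realize this path by a topological reference. On each eigenvector, extend $K_t=(1+S_t)^{-1}$ smoothly to $[0,1]$ with $\dot K_t<0$, $K_1=0$ and $\dot K_1=-1$. Set $g_t=1$ and $H_t=-\frac12\partial_t\log(-\dot K_t)$. Then $\Psi_{1t}^2=-\dot K_t$, so $\operatorname{Cov}(Y_1|Y_t)=K_t$, and (5) returns the required path. The eigenvalues of $L$ are distinct, so Lagrange interpolation expresses $H_t$ as a polynomial in $L$.

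For the Euclidean length, substitute $s=re^{-Rx}$. As $R\to\infty$, the ratio $s\sigma_i/(1+s\sigma_i)$ tends to $\mathbf 1_{x<\omega_i}$ for almost every $x>0$. Fatou's lemma gives

$$\liminf_{R\to\infty}\frac{\ell_{\rm Euc}}R\ge\int_0^\infty\sqrt{\#\{i:\omega_i>x\}}\,dx=|\omega|^2.$$

Together with Step 2, this shows that $\ell_{\rm Euc}^2/\ell_{\mathbb Q}^2\to|\omega|^2$. ∎
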